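# Graphs of nearly full Handelman rank for Max-Cut

Claude

*Autonomous unpublished manuscript*

**Keywords:** Handelman hierarchy; Rank of hierarchical relaxation; Max-Cut; Bounded degree; RLT

## Abstract

Park and Hong showed that the Handelman hierarchy for Max-Cut needs all $n$ levels on the complete graph with an odd number $n$ of nodes. We ask how many levels can be saved on other simple unweighted graphs. For all sufficiently large $\Delta$ and all $n\ge\Delta$, we construct such a graph with $n$ nodes, maximum degree at most $\Delta$, and rank at least $(1-\Delta^{-c})n$, where $c>0$ is an absolute constant. For $n\ge 2\Delta+2$ this is best possible up to the value of $c$. In the other direction, a simple unweighted graph of rank greater than $n-k$ has a clique containing all but $C(k)$ of its nodes, where $C(k)$ depends only on $k$.

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ nodes. Throughout, Max-Cut instances are simple and unweighted. The size of a maximum cut of $G$ is

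$$\mathrm{OPT}=\max_{x\in[0,1]^V}c_G(x),\qquad c_G(x)=\sum_{ij\in E}(x_i+x_j-2x_ix_j).\tag{1}$$

Level $t$ of the Handelman hierarchy [4,6] proves a bound $\mathrm{OPT}\le\rho$ by writing $\rho-c_G$ as a nonnegative combination of products of at most $t$ factors $x_i$ and $1-x_i$. The rank $\operatorname{rk}(G)$ is the first level that reaches $\rho=\mathrm{OPT}$. Park and Hong [13] showed that $\operatorname{rk}(G)\le n$, with equality for $K_n$ when $n$ is odd, and that bipartite graphs have rank 2.

Their extremal example is as dense as possible. One might therefore hope for a bound such as $0.99n$ on sparse graphs, or on graphs without large cliques. We show that there is no such bound. There is an absolute constant $c>0$ such that, for sufficiently large $\Delta$ and all $n\ge\Delta$,

$$n-\frac{n}{\Delta^{c}}\ \le\ \max_G\operatorname{rk}(G)\ \le\ n-\frac{n}{\Delta+1}+1,\tag{2}$$

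where $G$ ranges over graphs with $n$ nodes and maximum degree at most $\Delta$. The lower bound is the main result. In particular, for every $\varepsilon>0$ there are arbitrarily large graphs of bounded degree that need $(1-\varepsilon)n$ levels.

At the very top of the hierarchy, however, the example of [13] is unavoidable. We prove that rank $n-O(1)$ forces a clique on $n-O(1)$ nodes.

Section 2 fixes notation and reviews earlier bounds. Section 3 proves the upper bounds. Section 4 constructs a system of edge-disjoint cliques, and Section 5 derives the lower bound in (2) from it by a separating hyperplane.

## 2. Handelman hierarchy

We write $[m]=\{1,\dots,m\}$, $e_j$ for a unit vector and $\mathbf 1$ for the all-ones vector. Functions on $\{0,1\}^V$ are identified with multilinear polynomials. Let $H_t$ be the cone generated by the products $x^\alpha(\mathbf 1-x)^\beta$ of degree at most $t$. With $f_G=\mathrm{OPT}-c_G$, the rank of $G$ is the least $t\ge1$ such that $f_G\in H_t$.

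**Lemma 2.1** (*Laurent and Sun [10, Lemma 4 and Corollary 1]*). *A multilinear polynomial belongs to $H_t$ if and only if, on $\{0,1\}^V$, it is a sum of nonnegative functions each depending on at most $t$ variables.*

We use this description throughout. It shows that fixing variables to 0 or 1 preserves membership in $H_t$. It also gives a converse.

**Corollary 2.2.** *Let $T\subseteq V$. If every function obtained from $f$ by fixing the variables outside $T$ lies in $H_{|T|-k}$, then $f\in H_{|V|-k}$.*

**Proof.** Multiply each restriction by the indicator of the corresponding assignment, and add. □

The rank of Max-Cut has been studied in [10,13,14], and for related hierarchies in [3,9]. On graphs of bounded degree, a lower bound $\gamma n$ with a small absolute constant $\gamma$ follows from the results of Grigoriev [5] and Schoenebeck [16] through local gadget reductions; compare [18]. Such reductions multiply the number of nodes by a constant, so they cannot give $\gamma$ close to 1. The usual gadgets for removing edge weights have the same defect. We know of no earlier sparse unweighted graphs whose rank is a fraction of $n$ close to 1.

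## 3. Upper bounds on the rank

**Proposition 3.1.** *(a) If $G$ has a stable set of size $\alpha$, then $\operatorname{rk}(G)\le n-\alpha+1$.*

*(b) If $G$ has two disjoint sets of $k$ nodes with no edge between them, then $\operatorname{rk}(G)\le n-k$.*

**Proof.** Fix all other variables. Then $f_G$ becomes a sum of functions on disjoint groups of variables, of size 1 in (a) and size $k$ in (b). The minima of these functions add up to a nonnegative number. Hence the restriction lies in $H_1$ or $H_k$, respectively, and Corollary 2.2 applies. □

Part (a) has an analogue for the stable set problem in [10]. It gives the upper bound in (2), since $G$ has a stable set of size at least $n/(\Delta+1)$. It also shows that only a complete graph can have rank $n$.

Proposition 3.1 saves only one level on a complete graph minus a perfect matching. The next lemma handles that case.

**Lemma 3.2.** *For every $k\ge1$ there is an $m$ with the following property. If $a_i,b_i$ are integers and*

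$$f=a_0+\sum_{i=1}^m(a_iu_i+b_iv_i)+2\sum_{i<j}(u_i+v_i)(u_j+v_j)$$

*is nonnegative on $\{0,1\}^{2m}$, then $f\in H_{2m-k}$.*

**Proof.** Suppose first that $a_i=b_i$ for $k$ indices. For each of them, $f$ is affine in $u_i+v_i$. So $f$ is the average of the functions obtained by substituting $(u_i,u_i)$ or $(v_i,v_i)$ for $(u_i,v_i)$ at these indices. Each of these functions is nonnegative and omits $k$ variables.

Otherwise, by Corollary 2.2 and symmetry, we may keep only $m'=m-k$ pairs and assume $b_i-a_i\ge1$ for all of them. Put $y_i=v_i$ and $y_i'=1-u_i$. Then $h=f-\sum_iy_iy_i'$ has the form

$$h=\alpha_0+\sum_i(\alpha_iy_i+\alpha_i'y_i'-y_iy_i')+2\sum_{i<j}(y_i-y_i')(y_j-y_j'),\qquad \alpha_i+\alpha_i'\ge0.\tag{3}$$

Changing $(y_i,y_i')$ from $(1,1)$ to $(0,0)$ lowers $f$ by $b_i-a_i\ge 1$, so $h\ge0$.

Let $\ell=7k^2$. The function $f$ is the average of $h+(m'/\ell)\sum_{i\in T}y_iy_i'$ over all $\ell$-sets $T$. Fixing the pairs outside $T$ preserves the form (3). It therefore suffices to find $C\ge 1$, depending only on $k$, such that

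$$h+C\sum_{i=1}^{\ell}y_iy_i'\in H_{2\ell-k}\tag{4}$$

for every nonnegative $h$ of the form (3) on $\ell$ pairs. Then any $m\ge k+C\ell$ will do.

Truncate the coefficients $\alpha_i,\alpha_i'$ to $[-2\ell,2\ell]$ by subtracting from $h$ nonnegative multiples of variables or their complements. This preserves (3). A coefficient $\pm2\ell$ outweighs the quadratic terms containing its variable, so the new function has a minimizer at which all subtracted terms vanish. It is therefore still nonnegative. After also subtracting its minimum, we may assume that $h$ is bounded in terms of $k$.

Let $\Omega$ be the set of points with $y_iy_i'=0$ for all $i$, and let $|w|$ count the ones of a point $w$. For each $w\in\Omega$ we choose $k$ coordinates that vanish at $w$.

- If $|w|\ge k$, take the partners of $k$ ones of $w$.
- If $|w|<k$, at least $6k^2$ pairs equal $(0,0)$ at $w$. For each of them, the increments of $h$ caused by raising $y_i$ and by raising $y_i'$ sum to $\alpha_i+\alpha_i'\ge0$. So these pairs contain $3k^2$ coordinates, all primed or all unprimed, with nonnegative increment. Take $k$ of them uniformly at random.

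Let $P_w\in H_{2\ell-k}$ be the expected indicator of the subcube through $w$ in which the chosen coordinates are free. In the first case this subcube meets $\Omega$ only in $w$. In the second case $h\ge h(w)$ on it, because the chosen coordinates interact with coefficient $+2$.

If $z\in\Omega$, $z\ne w$ and $P_w(z)>0$, we are in the second case. Thus $w\le z$, $|z|<2k$ and $P_w(z)\le(3k)^{|w|-|z|}$. Hence, for all $z\in\Omega$,

$$\sum_{w\ne z}h(w)P_w(z)\le h(z)\Big(\big(1+\tfrac1{3k}\big)^{2k}-1\Big)\le h(z).$$

Define $\lambda(z)=h(z)-\sum_{w\ne z}\lambda(w)P_w(z)$ on $\Omega$ by induction on $|z|$. The last inequality gives $0\le\lambda\le h$.

The polynomial $h-\sum_w\lambda(w)P_w$ vanishes on $\Omega$, has degree at most $2\ell-k$, and has coefficients bounded in terms of $k$. Since $\Omega$ is closed downwards, each of its monomials $\mu$ is divisible by some $y_iy_i'$. Both $\mu$ and $y_iy_i'-\mu$ belong to $H_{2\ell-k}$. So (4) holds once $C$ is at least the sum of the absolute values of the coefficients. □

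**Theorem 3.3.** *For every $k\ge1$ there is a constant $C(k)$ such that every graph with $\operatorname{rk}(G)>n-k$ has a clique of size at least $n-C(k)$.*

**Proof.** Take a maximal family of disjoint nonadjacent pairs $\{u_i,v_i\}$. The remaining nodes form a clique, so it suffices to bound the size of the family.

Color each pair of indices $i<j$ by the four adjacencies between $u_i,v_i$ and $u_j,v_j$. If the family is large enough, Ramsey's theorem gives a monochromatic set of $\max(m,2k)$ indices, with $m$ from Lemma 3.2.

If one of the four adjacencies is absent in this color, the first $k$ and the last $k$ indices supply the sets of Proposition 3.1(b). If all four are present, fix the variables outside $m$ of these pairs. Every resulting restriction of $f_G$ has the form in Lemma 3.2, so Corollary 2.2 applies. In both cases $\operatorname{rk}(G)\le n-k$, a contradiction. □

## 4. A system of cliques

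The odd complete graph is a single clique that cannot be bisected. We will use many small cliques that cannot all be bisected at once, because of a congruence modulo a prime $p$. The cliques correspond to the rows of a 0–1 matrix $A$, and the nodes to its columns. This section shows that random values on *any* $3\varepsilon$ fraction of the nodes blur most of the clique sums. Section 5 shows that this blur hides the congruence from the hierarchy.

Let $\delta=1/100$, let $\varepsilon>0$ be smaller than a suitable absolute constant, and choose a prime $p\in[50/\varepsilon,100/\varepsilon]$. Set

$$D=\Big\lceil\frac{32}{\varepsilon\delta^2}\Big\rceil,\quad L=p^{12},\quad\theta=p^{-700},\quad\sigma=\frac{\theta}{36L},\quad r=\frac{2L}{\sigma^2},\quad s=4r,\quad R=p^{C_0},$$

where $C_0$ is a sufficiently large even absolute constant. Note that $D=O(p)$. Let $M\ge16DR^4$ be an integer, and put $N=DM$.

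Besides Hoeffding's inequalities [7], we use the following bound [12, Theorem 4.4] for a sum $Z$ of independent indicators:

$$\Pr[Z\ge u]\le2^{-u}\quad\text{if }u\ge6\,\mathbb EZ.\tag{5}$$

Call a 0–1 matrix *admissible* if its column sums are divisible by $p$ and any two columns have at most one common 1. For a set $I$ of columns $a_i$, let $\xi_I=\sum_{i\in I}x_ia_i$, where the $x_i$ are independent fair bits. Let $d_I(v)$ be the total variation distance between $\xi_I$ and $\xi_I+v$. Then $d_I(-v)=d_I(v)$ and $d_I(v+v')\le d_I(v)+d_I(v')$.

**Lemma 4.1.** *There is an admissible $R\times m$ matrix $A_0$, with $R^{3/2}/2\le m\le R^{3/2}$, that has the following property. For every set $U$ of at least $\varepsilon m$ columns, there are disjoint sets $I_1,\dots,I_s\subseteq U$ and a set $W\subseteq[R]$ with $|W|\ge(1-\delta/4)R$ such that, for every*

$$v\in\{pe_j:j\in W\}\cup\{e_i-e_j:i,j\in W\},$$

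*some $q\in[p-1]$ satisfies $d_{I_l}(qv)\le1/2$ for all $l\in[s]$.*

**Proof.** Put $\lambda=p^{12}$, $\rho=\lambda/R$, $\tau=1/(20\lambda)$, $m_0=R^{3/2}$ and $\ell=\lceil2R\ln(m_0+1)/\tau^2\rceil$. Let $\pi$ be the law of a vector in $\mathbb Z^R$ with independent Poisson entries of mean $\rho$. Let $\Lambda$ be the set of integer vectors whose sum is divisible by $p$. Fourier inversion modulo $p$ gives

$$\pi(\Lambda)\ge 1/p-e^{-8\lambda/p^2}\ge1/(2p).$$

*Choice of the matrix.* Draw $a_1,\dots,a_{m_0}$ independently from $\pi$ conditioned on $\Lambda$. Call a column bad if it has an entry above 1, or shares two nonzero positions with another column. The probability of this is at most

$$2pR\rho^2+4p^2m_0R^2\rho^4\le1/4.$$

So with probability at least $1/2$, at most half of the columns are bad.

For disjoint index sets $I_1,\dots,I_s$, each of size at most $\ell$, put $d=\max_ld_{I_l}$ and $S=\{a\in\Lambda:d(a)\le\tau\}$. The set $S$ depends only on the columns in $\bigcup_l I_l$. Given these columns, if $\pi(S\mid\Lambda)<4/p$, then by (5) the probability that $S$ contains at least $24m_0/p$ of the other columns is at most $2^{-24m_0/p}$. There are at most $(m_0+1)^{s\ell}$ choices of the index sets. For large $C_0$,

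$$(m_0+1)^{s\ell}\,2^{-24m_0/p}<1/2\qquad\text{and}\qquad s\ell\le m_0/p.$$

We can thus fix columns, at most half of them bad, such that for every choice of index sets

$$S\text{ contains at least }24m_0/p\text{ of the other columns}\ \Longrightarrow\ \pi(S)\ge4\pi(\Lambda)/p.\tag{6}$$

Let $A_0$ consist of the columns that are not bad.

*Choice of the sets $I_l$.* We have $|U|\ge25m_0/p$. Build $I_1,\dots,I_s$ in turn. Start each from the empty set, and add an unused $i\in U$ to the current set $I$ as long as there is one with $d_I(a_i)>\tau$.

Such a step replaces the law of $\xi_I$ by the average of this law and its translate by $a_i$. The entropy grows by the mean relative entropy of these two laws with respect to their average, which is at least $\tau^2/2$ by Pinsker's inequality. The entropy never exceeds $R\ln(m_0+1)$, so $|I_l|\le\ell$. At least $24m_0/p$ columns of $U$ remain unused, and all of them lie in $S$.

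Let $S'=\{a\in S:\|a\|_1\le2\lambda\}$. By (6) and Chebyshev's inequality,

$$\pi(S')\ge4\pi(\Lambda)/p-1/\lambda\ge3\pi(\Lambda)/p\ge p^{-2}.\tag{7}$$

*Choice of $W$.* Let $S_j=\{a:a+e_j\in S'\}$, and write $a(j)$ for the $j$-th entry of $a$. For Poisson entries, $\rho\,\pi(S_j)=\mathbb E_\pi[a(j)1_{S'}(a)]$. The functions $(a(j)-\rho)/\sqrt\rho$ are orthonormal, so Bessel's inequality gives

$$\rho\sum_j\big(\pi(S_j)-\pi(S')\big)^2\le\pi(S').$$

Hence at most $4p^2/\rho\le\delta R/8$ rows have $\pi(S_j)<\pi(S')/2$. Discard them.

Among the other rows, choose a maximal set of *centers* whose sets $S_j$ are pairwise disjoint. There are at most $2p^2$ centers. Assign each remaining row $j$ to a center $c(j)$ with $S_j\cap S_{c(j)}\ne\emptyset$, each center being assigned to itself. Then $e_j-e_{c(j)}$ is a difference of two elements of $S'$, so $d(e_j-e_{c(j)})\le2\tau$.

Discard also the classes of this assignment that have fewer than $\delta R/(16p^2)$ rows. The set $W$ of surviving rows has size at least $(1-\delta/4)R$.

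*Choice of $q$.* Let $\Phi$ be the linear map that sends $e_j$ to $e_{c(j)}$ for $j\in W$ and fixes the other unit vectors. For every integer vector $w$,

$$d(w-\Phi w)\le2\tau\|w\|_1.\tag{8}$$

Let $\pi'$ be the image of $\pi$ under $\Phi$. Its entries are independent and Poisson, with mean at least $p^{10}/1600$ at each center in $W$. Shifting a Poisson law of mean $\mu$ by 1 changes it in total variation by its largest atom, which is at most $\mu^{-1/2}$. So for $v$ as in the lemma and $0\le u<p$, translation by $u\Phi v$ changes $\pi'$ by at most $40p^{-3}\le\pi(\Lambda)/p$.

By (7), each of the $p$ sets $\Phi S'+u\Phi v$ has $\pi'$-measure at least $2\pi(\Lambda)/p$. They all lie in $\Lambda$, and $\pi'(\Lambda)=\pi(\Lambda)$, so two of them intersect. Thus $\Phi(qv-a+a')=0$ for some $q\in[p-1]$ and $a,a'\in S'$. Now (8) gives

$$d(qv)\le2\tau(p^2+4\lambda)+2\tau\le1/2.\qquad\square$$

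Next we spread copies of $A_0$ over $M$ rows. For $S\subseteq[M]$, call an $R$-subset of $[M]$ *$S$-poor* if it has fewer than $\delta R/2$ elements in $S$.

**Lemma 4.2.** *There are $N$ subsets of $[M]$ of size $R$, called blocks, such that:*

*(a) two blocks share at most one element, and each block meets at most $16DR^2$ others;*

*(b) whenever $|S|\ge\delta M$, fewer than $\varepsilon N/4$ blocks are $S$-poor.*

**Proof.** Draw $2N$ independent uniform $R$-subsets. For fixed $S$, each is $S$-poor with probability at most $e^{-\delta^2R/2}\le\varepsilon/48$. By (5), property (b) fails with probability at most $2^M2^{-\varepsilon N/4}<1/2$.

A given subset shares two elements with another one with probability at most $2NR^4/M^2\le1/8$. By Markov's inequality, it meets more than $16DR^2$ others with probability at most $1/8$. So with probability at least $1/2$, there are $N$ subsets with neither defect. Fix an outcome where this and (b) both hold, and keep $N$ such subsets. □

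Place a copy of $A_0$ on the rows of each block. This gives an admissible $M\times n_0$ matrix $A$ with $n_0=mN$. Its column sums are at most $R$, and its row sums are at most $k:=(16DR^2+1)m$.

Call a random vector in $\mathbb Z^M$ *regular* if it has the form

$$\xi=z_0+\sum_{j\in X}pq_jY_je_j+\sum_{\gamma=ij\in\Gamma}q_\gamma Y_\gamma(e_i-e_j),\tag{9}$$

where $z_0\in\mathbb Z^M$ and $q_j,q_\gamma\in[p-1]$ are fixed, and the following conditions hold.

- **(R1)** $X\subseteq[M]$ has at least $(1-4\delta)M$ elements, and $\Gamma$ is a multigraph on $X$ of maximum degree at most $2D/\delta$.
- **(R2)** Any two disjoint subsets of $X$, each of size at least $\delta M$, are joined by an edge of $\Gamma$.
- **(R3)** The variables $Y_j,Y_\gamma$ are independent. Each $Y_j$ is a sum of $r$ fair bits. For $\gamma=ij$, the variable $Y_\gamma$ takes values in $\{0,\dots,p^9\}$ and is exactly uniform modulo $pq_iq_j$.

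**Lemma 4.3.** *Let $U$ be a set of at least $3\varepsilon n_0$ columns of $A$. The law of $\xi_U$ is a mixture of laws of regular vectors and of a remainder of weight at most $e^{-pM}$.*

**Proof.** Call a block *rich* if $U$ contains at least $\varepsilon m$ of its columns. There are at least $2\varepsilon N$ rich blocks. For each rich block $B$, Lemma 4.1 gives a set $W_B\subseteq B$. If $B$ is not $S$-poor, then $|W_B\cap S|\ge\delta R/4$.

Greedily assign distinct rich blocks $B$ to rows $j\in W_B$, one block per row. This uses at most $M\le\varepsilon N/4$ blocks. By Lemma 4.2(b), it can continue until fewer than $\delta M$ rows are unassigned.

Each remaining rich block $B$ now contributes an edge whose two ends are independent uniform elements of $W_B$. Loops are discarded. Given disjoint sets $S,S'$ of size at least $\delta M$, at least $\varepsilon N$ of these blocks are poor for neither. So no edge joins $S$ to $S'$ with probability at most $e^{-\varepsilon N\delta^2/16}\le e^{-2M}$. There are at most $3^M$ pairs $S,S'$, so we can fix edges that join every such pair.

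There are at most $DM$ edges, so at most $\delta M$ rows have degree above $2D/\delta$. Delete these rows and the unassigned rows, together with their edges. Call the remaining rows and edges *items*. Each item has its own block. Lemma 4.1 gives it a direction $v$, equal to $pq_je_j$ or $q_\gamma(e_i-e_j)$, and $s$ sets $I\subseteq U$ with $d_I(v)\le1/2$. All these sets are disjoint.

Let $P$ be the law of one such $\xi_I$, and put $\mu(z)=\min\{P(z),P(z+v)\}$. Then $\mu$ has mass at least $1/2$, and $P(z)\ge(\mu(z)+\mu(z-v))/2$. Hence $\xi_I$ is distributed as $\xi'+\chi yv$, where $\chi\in\{0,1\}$, $\Pr[\chi=1]\ge1/2$, and $y$ is a fair bit independent of $(\xi',\chi)$.

Condition on all pairs $(\xi',\chi)$. Except with probability $e^{-s/8}$, a given item has at least $r$ fair bits in its direction. Keep $r$ of them for a row and $p^9$ for an edge.

For an edge $ij$, let $q=pq_iq_j<p^3$. By Fourier inversion, a sum of $p^9$ fair bits takes each residue modulo $q$ with probability at least

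$$1/q-\cos(\pi/q)^{p^9}\ge(1-p^3e^{-p^3})/q.$$

Its law is therefore a mixture of a law that is exactly uniform modulo $q$ and a remainder of weight $p^3e^{-p^3}$.

Say that an item *fails* if it has too few bits or falls into this remainder. Items fail independently, each with probability at most $e^{-p^2}$. So the probability of at least $\delta M$ failures is at most $2^{(D+1)M}e^{-\delta p^2M}\le e^{-pM}$.

When there are fewer failures, delete the at most $2\delta M$ rows involved in them, together with their edges. Condition on all randomness except the sums kept for the surviving items. What remains has the form (9) and satisfies (R1)–(R3). □

## 5. Rank for graphs of bounded degree

Let $Q=(p-1)!$. If $\sum_jb_j\equiv Q\pmod p$, then $Ax=b$ has no integer solution, and so $\|b-Ax\|_2^2\ge1$ on the cube. We will find such a $b$ for which this inequality has no certificate of level $(1-3\varepsilon)n_0$. The separating hyperplane comes from the following signed weighting of the possible residuals $b-Ax$.

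**Lemma 5.1.** *There is a function $F:\mathbb Z^M\to\mathbb R$, supported in $[0,p^8)^M$ and with $\|F\|_1\le p^{6M}$, that has the following property. Let $K\subseteq[M]$ with $|K|>M/2$. Suppose that $h:\mathbb Z^M\to\mathbb R$ is invariant under translation by $pq_je_j$ for each $j\in K$, and by $q_\gamma(e_i-e_j)$ for each edge $\gamma=ij$ of a connected multigraph on $K$, where $q_j,q_\gamma\in[p-1]$. Then*

$$\sum_wF(w)h(w)=h(Qe_j)\qquad\text{for every }j\in K.$$

**Proof.** We first find, for $a\in\{0,\dots,p-1\}$, a real function $\kappa_a$ on $\{0,\dots,p^8-1\}$ with $\|\kappa_a\|_1\le2p^4$ and

$$\sum_u\kappa_a(u)g(u)=g(Qa)\quad\text{for every }g:\mathbb Z\to\mathbb R\text{ with a period at most }p^2.\tag{10}$$

Let $\kappa_0$ be the unit mass at 0. For $a\ne0$, consider the fractions $\alpha\in[0,1)$ with denominator at most $p^2$. There are at most $p^4$ of them, and they are at least $p^{-4}$ apart modulo 1. Put $\kappa(u)=p^{-8}\sum_\alpha c_\alpha e^{-2\pi\mathrm i\alpha u}$ for $0\le u<p^8$, and require

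$$\sum_u\kappa(u)e^{2\pi\mathrm i\alpha u}=e^{2\pi\mathrm i\alpha Qa}\quad\text{for all }\alpha.$$

This linear system in $(c_\alpha)$ has unit diagonal. Its other entries are normalized geometric sums, of modulus at most $1/(2p^4)$. So it has a solution with all $|c_\alpha|\le2$, and we take $\kappa_a=\operatorname{Re}\kappa$.

Next let $\omega=e^{2\pi\mathrm i/p}$, and call $y\in\mathbb Z_p^M$ *light* if it has fewer than $M/2$ nonzero entries. For $a\in\{0,\dots,p-1\}^M$, put

$$F_0(a)=p^{1-M}\,1\Big[\sum_ja_j\equiv1\!\!\pmod p\Big]\sum_{y\text{ light}}\omega^{y\cdot a}.$$

This function is real, and $\|F_0\|_1\le p^M$. For light $y$,

$$\sum_aF_0(a)\omega^{-y\cdot a}=\sum_{u\in\mathbb Z_p}\omega^{-u}\,1[y-u\mathbf 1\text{ is light}]=1.$$

Hence the marginal of $F_0$ on any set of fewer than $M/2$ coordinates is the unit mass at 0.

Define $F(w)=\sum_aF_0(a)\prod_j\kappa_{a_j}(w_j)$. It has the stated support and norm. Let $J=[M]\setminus K$. Applying (10) in each coordinate of $K$ gives

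$$\sum_wF(w)h(w)=\sum_aF_0(a)\sum_{w_J}\Big(\prod_{j\in J}\kappa_{a_j}(w_j)\Big)h(w_J,Qa_K).$$

All $q_j$ and $q_\gamma$ divide $Q$, and the multigraph is connected. So $h(w_J,Qa_K)$ depends on $a_K$ only through $\sum_{j\in K}a_j$ modulo $p$. On the support of $F_0$ this residue equals $1-\sum_{j\in J}a_j$. The inner sum is thus a function of $a_J$ alone, and the total is its value at $a_J=0$. That value is $h(Qe_j)$ for any $j\in K$. □

Put $\beta=(2p^{-7})^M$ and $\beta'=2p^{6M}e^{-pM}$, and let $\widetilde F=F+\beta|F|+\beta'$. For $b\in\mathbb Z^M$, define a linear functional on functions $f:\{0,1\}^{n_0}\to\mathbb R$ by

$$\mathcal L_b(f)=\mathbb E_x\big[\widetilde F(b-Ax)f(x)\big],$$

where $x$ is uniform. Let $t=\lfloor(1-3\varepsilon)n_0\rfloor$.

**Lemma 5.2.** *For every $b\in\mathbb Z^M$, the functional $\mathcal L_b$ is nonnegative on $H_t$.*

**Proof.** It suffices to consider the indicator of a subcube whose set $U$ of free variables has size at least $3\varepsilon n_0$. We must then show that $\mathbb E\widetilde F(z-\xi_U)\ge0$ for all $z\in\mathbb Z^M$. The remainder in Lemma 4.3 contributes at least $-\beta'/2$ to $\mathbb EF(z-\xi_U)$. So it is enough to prove that, for regular $\xi$,

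$$\sum_w\big(F(w)+\beta|F(w)|\big)\Pr[\xi=z-w]\ge-\beta'/2.\tag{11}$$

We may assume $z_0=0$ in (9). Let $\zeta$ be the last sum in (9). For $w$ in the support of $F$, we always have $\|w+\zeta\|_\infty\le p^8+(2D/\delta)p^{10}\le L$. Moreover,

$$\Pr[\xi=z-w]=\mathbb E_\zeta\prod_{j=1}^Mg_j(w_j+\zeta_j),\tag{12}$$

where $g_j(u)=\Pr[pq_jY_j=z_j-u]$ for $j\in X$, and $g_j(u)=1[u=z_j]$ otherwise.

Call $j\in X$ *central* if $|z_j/(pq_j)-r/2|\le\sigma r$. Note that $L\le\sigma r/2$. If $j\in X$ is not central, Hoeffding's inequality gives $g_j(u)\le e^{-\sigma^2r/2}=e^{-L}$ for $|u|\le L$. If there are at least $\delta M$ such rows, then (12) is at most $e^{-pM}$ on the support of $F$, and (11) follows. We may therefore assume that at least $(1-5\delta)M$ rows are central.

Within distance $2\sigma r$ of $r/2$, consecutive binomial probabilities differ by a factor of at most $(1+4\sigma)/(1-4\sigma)\le e^{9\sigma}$. Also $e^{18\sigma L}\le1+\theta$. Hence, for central $j$ and $|u|\le L$,

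$$g_j(u)=c_j\,1[u\equiv z_j\!\!\pmod{pq_j}]\,\big(1+\theta\psi_j(u)\big),$$

with $c_j\ge0$ and a function $\psi_j:\mathbb Z\to[0,1]$. Substitute this in (12) and expand. On the support of $F$ we obtain

$$\Pr[\xi=z-w]=\sum_T\theta^{|T|}h_T(w).$$

Here $T$ runs over sets of central rows and, with $u=w+\zeta$,

$$h_T(w)=\mathbb E_\zeta\prod_{j\text{ not central}}g_j(u_j)\prod_{j\text{ central}}c_j\,1[u_j\equiv z_j\!\!\pmod{pq_j}]\prod_{j\in T}\psi_j(u_j),$$

where the first product includes the rows outside $X$. This formula defines a nonnegative function $h_T$ on all of $\mathbb Z^M$.

Suppose $|T|\le\delta M$. The central rows outside $T$ induce a subgraph of $\Gamma$ on at least $(1-6\delta)M$ nodes. It has a component $K$ of size at least $\delta M$, since otherwise a union of components of size between $\delta M$ and $2\delta M$ would contradict (R2). By (R2) again, $|K|>(1-7\delta)M>M/2$.

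For $j\in K$, the expression under the expectation depends on $u_j$ only modulo $pq_j$. So $h_T$ is invariant under $pq_je_j$. For an edge $\gamma=ij$ inside $K$, translating $w$ by $q_\gamma(e_i-e_j)$ amounts to adding 1 to $Y_\gamma$. Only the residue of $Y_\gamma$ modulo $pq_iq_j$ matters, and this residue is uniform. So $h_T$ is invariant under this translation as well. Lemma 5.1 now gives $\sum_wF(w)h_T(w)\ge0$.

Finally, $h_T(w)\le h_\emptyset(w)\le\Pr[\xi=z-w]$ on the support of $F$. So the sets with $|T|>\delta M$ together contribute at least

$$-2^M\theta^{\delta M}\sum_w|F(w)|\Pr[\xi=z-w].$$

Since $2^M\theta^{\delta M}=\beta$, this proves (11). □

We now choose $b$ by averaging. We also need $b$ to be close to $A\mathbf 1/2$, so that few extra nodes suffice to turn $Ax=b$ into a bisection problem.

**Lemma 5.3.** *Let $P=k+p^8$. There is an integer vector $b\in[0,P)^M$ with $\sum_jb_j\not\equiv0\pmod p$ and $\|2b-A\mathbf 1\|_1\le\varepsilon n_0/3$ such that the function $f_b(x)=\|b-Ax\|_2^2$ satisfies $f_b-1\notin H_t$.*

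**Proof.** Let $\mathcal B$ be the set of integer vectors in $[0,P)^M$ whose sum is congruent to $Q$ modulo $p$. Put

$$\rho_b=\frac{\|2b-A\mathbf 1\|_2^2}{2n_0R}.$$

We estimate $\sum_{b\in\mathcal B}\mathcal L_b(f_b+\rho_b-1)$. Substitute $b=Ax+w$, and recall that the column sums of $A$ are divisible by $p$. The term $F$ of $\widetilde F$ contributes

$$\mathbb E_x\sum_wF(w)\,1\Big[\sum_jw_j\equiv Q\!\!\pmod p\Big]\Big(\|w\|_2^2+\frac{\|2w+2Ax-A\mathbf 1\|_2^2}{2n_0R}-1\Big).$$

The last factor is a sum of functions of single coordinates $w_j$. Apply Lemma 5.1 to each of them, multiplied by the indicator, with $K=[M]\setminus\{j\}$ and all $q$ equal to 1. This evaluates each function at $w_j=0$. The contribution is therefore

$$\frac{\mathbb E_x\|2Ax-A\mathbf 1\|_2^2}{2n_0R}-1\le-\frac12,$$

because the numerator equals the number of ones in $A$, which is at most $n_0R$.

We have $|f_b+\rho_b-1|\le2MP^2$. So the other two terms of $\widetilde F$ contribute at most

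$$2MP^2\big(\beta\|F\|_1+\beta'P^M\big)\le2MP^2\big((2/p)^M+2(p^6Pe^{-p})^M\big)<\frac12.$$

The last step uses $P=p^{O(1)}$, $M\ge p$, and the assumption that $p$ is large.

Hence $\mathcal L_b(f_b)<(1-\rho_b)\mathcal L_b(1)$ for some $b\in\mathcal B$. Each row of $A$ has at most $k\le t$ ones, so $f_b\in H_t$. By Lemma 5.2, both $\mathcal L_b(f_b)$ and $\mathcal L_b(1)$ are nonnegative. It follows that $\rho_b<1$ and $\mathcal L_b(f_b-1)<0$. The latter shows that $f_b-1\notin H_t$. The former gives

$$\|2b-A\mathbf 1\|_1\le\sqrt{2Mn_0R}=n_0\sqrt{\frac{2R}{Dm}}\le2n_0R^{-1/4}\le\frac{\varepsilon n_0}{3}.\qquad\square$$

**Theorem 5.4.** *There are absolute constants $c>0$ and $\Delta_0$ such that, for all integers $n\ge\Delta\ge\Delta_0$, some simple unweighted graph with $n$ nodes and maximum degree at most $\Delta$ has rank at least $(1-\Delta^{-c})n$.*

**Proof.** Take $b$ from Lemma 5.3, and let $k_j$ be the sum of row $j$ of $A$. Create one node for each column of $A$. For each row $j$, create $|2b_j-k_j|$ *padding nodes*, labeled 0 if $2b_j>k_j$ and 1 otherwise. Let $C_j$ consist of these nodes and the columns with a 1 in row $j$, and make $C_j$ a clique. Then $|C_j|$ is even. When the padding variables equal their labels,

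$$\sum_{i\in C_j}x_i-\frac{|C_j|}{2}=(Ax)_j-b_j.\tag{13}$$

List all padding nodes in any order. Join consecutive ones by a path through new nodes, of length 2 if their labels agree and of length 3 otherwise. Call the resulting graph $G$. Since $A$ is admissible, the cliques are edge-disjoint and $G$ is simple. Thus $c_G$ equals a constant minus

$$\Pi(x)=\sum_j\Big(\sum_{i\in C_j}x_i-\frac{|C_j|}2\Big)^2+\#\{\text{uncut path edges}\},$$

and $f_G=\Pi-\min\Pi$.

The function $\Pi$ takes nonnegative integer values. Suppose $\Pi(x)=0$. Then all path edges are cut, so after complementing $x$ if necessary, the padding variables equal their labels. By (13), $Ax=b$, which is impossible modulo $p$. Hence $\min\Pi\ge1$.

Fix the padding variables to their labels, and fix the path variables so that all path edges are cut. This turns $f_G$ into $f_b-\min\Pi$. If $f_G$ belonged to $H_t$, then so would $f_b-1$, contrary to Lemma 5.3. Therefore $\operatorname{rk}(G)>(1-3\varepsilon)n_0$. The same argument applies after isolated nodes are added.

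The graph has at most $(1+\varepsilon)n_0$ nodes. Each $C_j$ has at most $2P$ nodes, so the maximum degree is at most $2PR+2$. All of $D,R,m,P$ are bounded by fixed powers of $1/\varepsilon$.

Consequently there is an absolute constant $C$ for which the following holds. The maximum degree is at most $\varepsilon^{-C}$. For every $n\ge\varepsilon^{-C}$, the largest $M$ with $(1+\varepsilon)DmM\le n$ satisfies $M\ge16DR^4$ and $n_0\ge(1-2\varepsilon)n$. Adding isolated nodes then gives a graph with exactly $n$ nodes and rank above $(1-5\varepsilon)n$. Take $\varepsilon=\Delta^{-1/C}$ and $c=1/(2C)$. □

Together with Proposition 3.1(a), this proves (2). It also limits how far Theorem 3.3 can be strengthened.

**Corollary 5.5.** *There is a constant $c'>0$ such that, for all large $n$, some graph with $n$ nodes and no clique larger than $\sqrt n+1$ has rank at least $n-n^{1-c'}$. In particular, the constant $C(k)$ of Theorem 3.3 cannot be taken linear in $k$.*

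**Proof.** Apply Theorem 5.4 with $\Delta=\lfloor\sqrt n\rfloor$. □

**Remark 5.6.** By Lemma 2.1, level $t$ is dual to the RLT (Sherali–Adams) relaxation [17] given by consistent distributions on all sets of $t$ node variables; see also [10,13]. Theorems 3.3 and 5.4 therefore hold for that hierarchy as well.

**Remark 5.7.** Several ingredients have precedents. The closest is the work of Beck and Impagliazzo [1], who obtained resolution width $(1-\varepsilon)n$ from equations modulo a large prime in sums of bits. A width bound of that kind does not supply a separating functional. Our congruence is a relative of the Tseitin principle modulo $p$ [2]. In Lemma 4.1, the union bound is a sample compression argument [11], the passage from small entropy increments to approximate invariance is in the spirit of [8], and the choice of centers is Ruzsa's covering argument [15].

**Remark 5.8.** The exponent $c$ produced by the proof is very small, and we have not determined the true exponent in (2). Theorem 5.4 concerns exactness only: it does not give a relative error bounded away from zero. Theorem 3.3 gives a necessary condition, which we do not claim to be sufficient.
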